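# Greedy Online Steiner Trees and Outerplanar Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for the online Steiner tree problem joins each requested vertex to the current tree by a shortest path. It is $O(\log n)$-competitive on $n$-vertex graphs, and Matsubayashi showed that its ratio is at least $1+k/2$ on a certain outerplanar graph $G_k$ with $2^k+1$ vertices. We ask whether a graph can be bad for the greedy algorithm for any other reason, and prove that, up to a constant factor, it cannot. On every connected graph $G$, the worst ratio of the greedy algorithm over all non-negative edge-weights and all request sequences is $\Theta(1+\kappa(G))$, where $\kappa(G)$ is the largest $k$ such that $G_k$ is a minor of $G$. Hence the ratio is bounded on a minor-closed class if and only if the class omits an outerplanar graph. On graphs of pathwidth at most $p$ it is $O(p)$, which is asymptotically optimal among deterministic algorithms. For each fixed $\alpha$, our upper bounds hold for every algorithm whose connecting paths are at most $\alpha$ times as long as shortest ones.

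## 1 Introduction

In the online Steiner tree problem, vertices $r_1,r_2,\ldots$ of an edge-weighted graph are requested one at a time. After each request, and without knowing the later ones, an algorithm must extend its tree to contain the new vertex. The weight of the final tree is compared with the weight $\mathrm{opt}$ of a minimum Steiner tree for the set $R$ of requests. The *greedy* algorithm always adds a shortest path from the request to its current tree.

Imase and Waxman [9] showed that this algorithm is $O(\log n)$-competitive on $n$-vertex graphs, and that series-parallel graphs force a ratio of $\Omega(\log n)$ on every deterministic algorithm. Westbrook and Yan [12] gave a finer bound in terms of $|R|$, $\mathrm{opt}$ and the diameter. Against oblivious adversaries, random tree embeddings yield ratios independent of $n$ on some classes: a constant on outerplanar graphs [7], a polynomial in $k$ on $k$-outerplanar graphs [4], and $(4p)^{p^3+1}$ on graphs of pathwidth $p$ [10]. Matsubayashi [11] found that outerplanar graphs separate the greedy algorithm from the best deterministic ones. His algorithm $\alpha$-Detour is $(3+2\sqrt2)$-competitive on them, whereas the greedy ratio is at least $1+k/2$ on a recursively defined outerplanar graph $G_k$.

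This raises the question of which graphs are bad for the greedy algorithm. In this paper, we show that Matsubayashi's example is the only obstruction. Let $\kappa(G)$ be the largest $k$ such that $G_k$ is a minor of $G$. We prove that on every connected graph $G$ with an edge, the worst ratio of the greedy algorithm over all weights and request sequences lies between

$$1+\kappa(G)/2\qquad\text{and}\qquad 26624\,(\kappa(G)+2).$$

The lower bound is a direct consequence of the example in [11] (Sect. 3). The upper bound is our main result (Sect. 4), and we have not tried to optimize its constant. With an additional factor $O(\alpha\log 2\alpha)$, it also holds for any algorithm that connects each request by a path at most $\alpha$ times as long as necessary. Since $\kappa(G)\le\log_2 n$, it contains the classical $O(\log n)$ bound. In Sect. 5 we derive a dichotomy for minor-closed classes and tight bounds for three graph parameters. Table 1 lists these bounds with earlier ones.

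**Table 1.** Competitive ratios, in the worst case over all edge-weights

| Graphs | Algorithm | Competitive ratio | |
|---|---|---|---|
| General | Greedy | $O(\log n)$ | [9] |
| Series-parallel | Any deterministic | $\Omega(\log n)$ | [9] |
| Outerplanar | Greedy | $\Omega(\log n)$ | [11] |
| Outerplanar | $\alpha$-Detour | $\le 3+2\sqrt2$ | [11] |
| Pathwidth $\le p$ | Randomized, oblivious adversary | $\le(4p)^{p^3+1}$ | [10] |
| Each connected graph $G$ | Greedy | $\Theta(1+\kappa(G))$ | This paper |
| Excluding an $h$-vertex outerplanar minor | Greedy | $O(h)$ | This paper |
| Pathwidth $\le p$ | Greedy | $\Theta(p)$ | This paper |
| No cycle of more than $\gamma$ edges | Greedy | $\Theta(\log\gamma)$ | This paper |
| At most $\nu$ disjoint cycles | Greedy | $\Theta(\log\nu)$ | This paper |

Several ingredients of the proof have precedents. The graphs $G_k$ are the universal outerplanar graphs of Huynh et al. [8]. Our ranks of edges resemble the rooted-minor "scores" with which Chudnovsky et al. [5] describe the series-parallel graphs excluding an outerplanar minor, although we use no structure theorem. Dividing lengths into widely separated scales is standard [1,3]. In their analysis of greedy Steiner forests, Gholami et al. [6] pair up requests that attach near each other, and charge costs to a reference solution that becomes cheaper from scale to scale. Lemmas 2 and 7 are in the same spirit. The new step is to let rooted minors lower the prices of edges.

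The result also applies to file allocation. Bartal, Fiat and Rabani [2] turn a $c$-competitive online Steiner tree algorithm into a randomized file allocation algorithm that is $(2+\sqrt3)c$-competitive against adaptive online adversaries. With the greedy algorithm as its subroutine, their algorithm is therefore $O(1+\kappa(G))$-competitive on $G$.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $V_H$ and $E_H$ for the vertex and edge sets of a graph $H$, and "disjoint" means vertex-disjoint for subgraphs. The input graph $G$ is connected, has at least one edge, and carries weights $w(e)\ge0$. For a subgraph or edge set $H$, its total weight is $w(H)$. Distances in $G$ are denoted by $d$, and distances within a subgraph $H$ by $d_H$. We put $\mathrm{diam}(H):=\max_{u,v\in V_H}d(u,v)$. Note that this diameter is measured in $G$.

Let $T_i$ be the tree of an algorithm after the $i$th request, and let $T$ be its final tree. For $\alpha\ge1$, the algorithm is *$\alpha$-greedy* if $T_1$ is the single vertex $r_1$ and, for $i\ge2$, we have $T_i=T_{i-1}\cup P_i$. Here $P_i$ is a path from $r_i$ that meets $T_{i-1}$ exactly in its last vertex $a_i$ and satisfies

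$$\ell_i:=w(P_i)\le\alpha d_i,\qquad\text{where } d_i:=d(r_i,T_{i-1}).$$

We set $P_1:=T_1$ and $\ell_1=d_1=0$. A *greedy* algorithm is a 1-greedy one, with any tie-breaking rule. The variant that joins a request to the nearest earlier *request* is not considered here. The *competitive ratio on $G$* is the supremum of $w(T)/\mathrm{opt}$ over all weights and request sequences with $\mathrm{opt}>0$.

A *model* of a graph $H$ in $G$ assigns disjoint connected vertex sets of $G$, called *branch sets*, to the vertices of $H$, so that adjacent vertices receive adjacent sets. If a model exists, then $H$ is a *minor* of $G$.

The graph $G_0$ is a single edge, whose ends are called the *roots*. This edge and its ends have *level* 0. To obtain $G_k$ from $G_{k-1}$, we add for each edge $st$ of level $k-1$ a new vertex $u$ and the edges $su$ and $ut$, all of level $k$. Equivalently, $G_{k+1}$ with roots $s,t$ consists of the edge $st$ and two copies of $G_k$, with roots $s,u$ and $u,t$, that share only $u$. An automorphism of $G_k$ exchanges its roots.

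**Lemma 1.** *If $G'$ is a subdivision of $G$, then $\kappa(G')\le\kappa(G)+1$.*

*Proof.* Take a model of $G_k$ in $G'$ with $k\ge2$. Every vertex of $G_{k-1}$ has degree at least 3 in $G_k$. Its branch set therefore contains a vertex of $G$, because a connected set of subdividing vertices has at most two neighbors. Intersecting these branch sets with $V_G$ gives a model of $G_{k-1}$ in $G$. □

## 3 Lower Bound for Greedy Algorithms

In this section, we carry the instance of [11, Theorem 1] over to any graph containing $G_k$ as a minor.

**Theorem 1.** *Every greedy algorithm has competitive ratio at least $1+\kappa(G)/2$ on $G$.*

*Proof.* Let $k=\kappa(G)$ and $0<\epsilon<1/2$. In $G_k$, give weight 1 to the edge of level 0 and weight $2^{-i}+\epsilon$ to the edges of level $i\ge1$. Every edge is strictly shorter than the two-edge path added on it. By induction, it is strictly shorter than every other path between its ends in the part of $G_k$ built on it.

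Fix a model of $G_k$ in $G$. Give weight 0 to the edges inside branch sets. For each edge of $G_k$, give its weight to one edge between the corresponding branch sets, and give weight 2 to all remaining edges. Request one vertex from each branch set, in order of level.

We check inductively that the tree meets only the branch sets requested so far. The first two requests are joined through the edge of level 0, at cost 1. Suppose that the branch set of $u$ is requested, where $u$ has level $i\ge1$ and was added on $st$. In $G_k$, the set $\{s,t\}$ separates $u$ from all other earlier requests. Thus a shortest path to the tree has weight $2^{-i}+\epsilon$, and visits only the branch sets of $u$ and of one of $s,t$.

There are $2^{i-1}$ vertices of level $i$, so $w(T)\ge1+k/2$. The edges of level $k$ form a spanning path of $G_k$, so $\mathrm{opt}\le1+2^k\epsilon$. The theorem follows by letting $\epsilon\to0$. □

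## 4 Upper Bound for $\alpha$-Greedy Algorithms

In this section, we fix a run of an $\alpha$-greedy algorithm and bound $w(T)$ in terms of $\kappa(G)$ and $\mathrm{opt}$.

### 4.1 Overview

A path $P_j$ may end far from every request. We first show that, for at least half of the total cost, there is a path $A_j$ of comparable length from $r_j$ to another request. We call it a link, and sort the links into widely separated scales.

We then go through the scales from small to large. Our potential is the price of a cheapest tree $Z$ containing the ends of the links not yet processed. The price of an edge is its weight times a factor of order $1+\kappa(G)$. This factor falls as larger and larger minors $G_k$ are found around the edge.

Consider a link $A_j$ of the current scale. If its ends are far apart in $Z$, then it provides a shortcut, and many shortcuts give a cheaper tree. If its ends are close in $Z$, then $A_j$ closes cycles with $Z$. Smaller requests near $r_j$ arrived after $r_j$, and the minors found around them stay away from $A_j$. The cycles therefore string these minors together into larger ones, and prices fall along $Z$.

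On average, each link lowers the potential in proportion to its length. Since the initial potential is $O(1+\kappa(G))\cdot\mathrm{opt}$, the bound follows.

### 4.2 Links and Scales

We use the parameters

$$K:=\kappa(G)+2,\quad L:=\lceil56\alpha^2\rceil,\quad b:=26+\lceil4\log_2\alpha\rceil,\quad \Lambda:=2^b,\quad \eta:=\frac{16L}{\Lambda}.$$

Since $56\le L\le64\alpha^2$, we have $\Lambda\ge2^{14}L^2$ and $\eta\le1/(1024L)$.

If all $d_i$ are zero, then $w(T)=0$. Otherwise, let $\tau$ be the least positive $d_i$ divided by $4\Lambda$. We subdivide the edges of $G$, and the paths $P_i$ with them, so that every edge has weight at most $\tau$. This changes none of $d_i$, $\ell_i$ and $\mathrm{opt}$. Until Theorem 2 we work in the subdivided graph, keeping the value of $K$ fixed above. By Lemma 1, every minor $G_k$ of this graph has $k\le K-1$.

Let $d_j>0$. A path from $r_j$ to a request $y$ is *admissible for $j$* if $y$ and all vertices of the path outside $P_j$ are at distance at least $d_j/2$ from $r_j$. We say that $j$ is *linked* if it has an admissible path of weight at most $7\alpha\ell_j$. In that case we fix such a path $A_j$, the *link* of $j$, and denote its last vertex by $y_j$.

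**Lemma 2.** $w(T)\le2\alpha\sum_{j\text{ linked}}d_j$.

*Proof.* For each $j$ with $d_j>0$, choose a *parent* $i<j$ with $a_j\in V_{P_i}$. Fix $i$, and let $U$ be the set of its children that are not linked. For $j\in U$, let $x_j$ be the weight of the subpath of $P_i$ from $r_i$ to $a_j$.

Since $P_i\subseteq T_{j-1}$, following $P_j$ and then $P_i$ to $r_i$ gives a path admissible for $j$. Hence $\ell_j+x_j>7\alpha\ell_j$, and in particular $x_j>2\ell_j$.

Now let $h<j$ both belong to $U$. The walk from $r_j$ to $r_h$ along $P_j$, $P_i$ and $P_h$ contains a path $A$ between these requests, with $w(A)\le\ell_h+\ell_j+|x_h-x_j|$. There are two cases.

- Suppose $\ell_h\le2\alpha\ell_j$. As $P_i\cup P_h\subseteq T_{j-1}$, the path $A$ is admissible for $j$. Hence $|x_h-x_j|>7\alpha\ell_j-\ell_j-\ell_h\ge4\alpha\ell_j$.
- Suppose $\ell_h>2\alpha\ell_j$. Then $\ell_j<d_h/2$. Every vertex of $P_j$ is within distance $\ell_j$ of $P_i\subseteq T_{h-1}$, so the reverse of $A$ is admissible for $h$. Hence $|x_h-x_j|>7\alpha\ell_h-2\ell_h\ge5\ell_h$.

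In both cases $|x_h-x_j|>2\max\{\ell_h,\ell_j\}$. The intervals $[x_j-2\ell_j,x_j]$ for $j\in U$ are therefore disjoint subsets of $[0,\ell_i]$, and $\sum_{j\in U}\ell_j\le\ell_i/2$. Summing over $i$, we see that the linked indices account for at least half of $w(T)=\sum_i\ell_i$. Finally, $\ell_j\le\alpha d_j$. □

For a linked $j$, let $q_j$ be the integer with $4\tau2^{q_j}\le d_j<8\tau2^{q_j}$. The choice of $\tau$ gives $q_j\ge b$. Choose $q\in\{0,\ldots,b-1\}$ to maximize the sum of $d_j$ over the linked $j$ with $q_j\equiv q\pmod b$. For each *scale* $t\ge0$, define

$$\delta_t:=\tau2^q\Lambda^t,\qquad J_t:=\{j\text{ linked}\mid q_j=q+bt\},\qquad n_t:=|J_t|,\qquad m_t:=\sum_{s>t}n_s.$$

The set $J_0$ is empty, and every edge has weight at most $\delta_0$. For $j\in J_t$, we have $4\delta_t\le d_j<8\delta_t$ and $w(A_j)\le7\alpha^2d_j\le L\delta_t$. Lemma 2 gives

$$w(T)\le16\alpha b\sum_{t\ge1}n_t\delta_t.\tag{1}$$

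For $j\in J_t$, let $B_j$ be the set of vertices at distance at most $\delta_t$ from $r_j$.

**Lemma 3.** *Let $j\in J_t$.*

*(a) We have $d(r_j,y_j)\ge2\delta_t$, and $d(r_h,r_j)\ge4\delta_t$ for every other $h\in J_t$.*

*(b) If $h\in J_s$ with $s<t$, and $v\in B_h\cap B_j$, then $d(v,A_j)\ge\delta_s$.*

*Proof.* Part (a) follows from admissibility and from $d(r_h,r_j)\ge d_{\max\{h,j\}}$.

In (b), we have $d(r_h,r_j)\le2\delta_t<d_j$, so $h>j$. Thus $P_j\subseteq T_{h-1}$, and $d(v,P_j)\ge d_h-\delta_s\ge3\delta_s$. The vertices of $A_j$ outside $P_j$ are at distance at least $2\delta_t$ from $r_j$, and hence at least $\delta_t$ from $v$. □

### 4.3 Growing Minors

A graph $H$ is *$k$-rich* if it satisfies the following two conditions.

1. $H$ is 2-connected or is a single edge.
2. For any distinct $u,v\in V_H$, there is a model of $G_k$ in $H$ in which $u$ lies in the branch set of one root and $v$ in that of the other.

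A single edge is 0-rich, and a $k$-rich graph is $k'$-rich for all $k'\le k$.

**Lemma 4.** *Let $C$ be a cycle, and let $H_1,\ldots,H_5$ be disjoint $k$-rich graphs, each sharing an edge with $C$. Suppose that the five sets $V_{H_i}\cap V_C$ lie in five disjoint subpaths of $C$. Then $H:=C\cup H_1\cup\cdots\cup H_5$ is $(k+1)$-rich.*

*Proof.* The graph $H$ is 2-connected, since each $H_i$ shares two vertices with $C$. Orient $C$, and number the five subpaths in cyclic order modulo 5. Let $u_i$ and $v_i$ be the first and last vertices of $H_i$ on the $i$th subpath, so that $u_i\ne v_i$. Let $D_i$ be the union of $H_i$, $H_{i+1}$ and the arc of $C$ from $u_i$ to $v_{i+1}$.

Let $x,y\in V_H$ be distinct. Each vertex lies in at most two of $D_1,\ldots,D_5$, so we may assume that $D_1$ contains neither $x$ nor $y$. By Menger's theorem, there are two disjoint paths $Y_1,Y_2$ from $\{x,y\}$ to $D_1$, each meeting $D_1$ only in its last vertex. The only vertices of $D_1$ with neighbors outside $D_1$ are $u_1$ and $v_2$. We may therefore assume that $Y_1$ ends at $u_1$ and $Y_2$ at $v_2$. The graph $H-V_{D_1}$ is connected and contains $x$ and $y$. It thus contains a path $Y$ between $Y_1$ and $Y_2$ whose interior avoids both.

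Take models of $G_k$ in $H_1$ rooted at $u_1,v_1$, and in $H_2$ rooted at $u_2,v_2$. Merge the branch sets containing $v_1$ and $u_2$ along the arc of $C$ from $v_1$ to $u_2$. Add $Y_1$ and the interior of $Y$ to the branch set containing $u_1$, and add $Y_2$ to the one containing $v_2$. These last two sets are now adjacent. We have obtained a model of $G_{k+1}$ rooted at $x$ and $y$. □

### 4.4 Competitiveness

**Pricing Edges.** The *rank* $\rho_t(e)$ of an edge $e$ is the largest $k$ such that $e$ lies in a $k$-rich subgraph $H$ with

$$\mathrm{diam}(H)\le16L\delta_t=\eta\delta_{t+1}.$$

The edge $e$ itself is such a subgraph for $k=0$. Thus $0\le\rho_t(e)\le K-1$, and $\rho_t(e)$ is non-decreasing in $t$.

An edge $e$ is *covered at scale $s$* if, for some $j\in J_s$, both of its ends lie in $B_j$. Let $\varphi_t(e)$ be the sum of $1+\rho_s(e)$ over the two largest scales $s\le t$ at which $e$ is covered, or over all such scales if there are fewer than two. Then $\varphi_t(e)$ is an integer between 0 and $2K$, and is non-decreasing in $t$. The *price* of $e$ is

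$$c_t(e):=(4K-\varphi_t(e))\,w(e).$$

It satisfies

$$2Kw(e)\le c_t(e)\le c_{t-1}(e)\le4Kw(e).\tag{2}$$

Let $X_t:=\{r_j,y_j\mid j\in J_s,\ s>t\}$, so that $|X_t|\le2m_t$. Let $\Phi_t$ be the least total $c_t$-price of a connected subgraph containing $X_t$, with $\Phi_t:=0$ if $X_t$ is empty. The sequence $\Phi_t$ is non-increasing. Since $X_0$ consists of requests,

$$\Phi_0\le4K\cdot\mathrm{opt}.\tag{3}$$

Suppose that a tree contains a set $X$ with $|X|\ge2$ and has all its leaves in $X$. Its *key vertices* are the vertices of $X$ and the vertices of degree at least 3. They cut the tree into fewer than $2|X|$ edge-disjoint paths, its *key paths*.

Until the end of Lemma 7, fix $t\ge1$ with $n_t>0$, and write $\delta:=\delta_t$. Note that $\delta_0\le\eta\delta$. Let $Z$ be a tree attaining $\Phi_{t-1}$ with all its leaves in $X_{t-1}$. For $j\in J_t$, let $Q_j$ be the path in $Z$ from $r_j$ to $y_j$. We call $j$ *short* if $w(Q_j)\le14L\delta$, and *long* otherwise. Let $n^{\mathrm S}$ and $n^{\mathrm L}$ be the numbers of short and long indices in $J_t$.

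**Charging Short Indices.** An edge of $Z$ is *deep* if both of its ends are at $d_Z$-distance more than $2\eta\delta$ from both ends of its key path. At each end of a key path, the edges that fail this condition weigh at most $2\eta\delta+\delta_0\le3\eta\delta$ in total. There are fewer than $4(n_t+m_t)$ key paths. Hence the edges of $Z$ that are not deep have total weight at most

$$24\eta\delta(n_t+m_t)\le\delta(n_t+m_t)/2000.\tag{4}$$

**Lemma 5.** *If $u$ is an end of a deep edge, $v\in V_Z$ and $d(u,v)\le\eta\delta$, then $d_Z(u,v)\le2d(u,v)$.*

*Proof.* Assume $u\ne v$. Follow $Z$ from $u$ toward $v$ until a key vertex or $v$ is reached, and let $Q$ be the path traversed. Delete the edges and interior vertices of $Q$ from $Z$, and add a shortest path between $u$ and $v$. The result is connected and contains $X_{t-1}$. By the optimality of $Z$ and (2), we have $2Kw(Q)\le4Kd(u,v)$. Thus $w(Q)\le2d(u,v)\le2\eta\delta$. Since $u$ is an end of a deep edge, $Q$ reaches no key vertex, and so it ends at $v$. □

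**Lemma 6.** $\Phi_{t-1}-\Phi_t\ge\delta\left(n^{\mathrm S}/2-(n_t+m_t)/2000\right)$.

*Proof.* For a short $j$, let $E_j$ be the set of edges of $Q_j$ with both ends in $B_j$. These edges are covered at scale $t$. By Lemma 3(a), the sets $E_j$ are disjoint and $w(Q_j)\ge2\delta$. The initial part of $Q_j$ then gives $w(E_j)\ge\delta-\delta_0\ge(1-\eta)\delta$.

Call $e\in E_j$ *stalled* if it is deep and $\varphi_t(e)=\varphi_{t-1}(e)$. We show that the stalled edges of $E_j$ have total weight at most $504\eta L\delta$.

Let $e\in E_j$ be stalled. It is covered at two or more scales below $t$, since otherwise $\varphi_t(e)-\varphi_{t-1}(e)=1+\rho_t(e)>0$. Let $s<s'$ be the two largest of these scales, and put $\sigma_e:=\delta_{s'}\le\delta/\Lambda$. Then

$$0=\varphi_t(e)-\varphi_{t-1}(e)=\rho_t(e)-\rho_s(e).$$

Hence $e$ lies in a $\rho_t(e)$-rich subgraph $H_e$ with $\mathrm{diam}(H_e)\le\eta\delta_{s+1}\le\eta\sigma_e$. By Lemma 3(b), applied at scale $s'$, both ends of $e$ are at distance at least $\sigma_e$ from $A_j$. In particular, $H_e$ is disjoint from $A_j$.

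Cut $Q_j$ at all of its vertices that lie on $A_j$, among which are its two ends. Let $W$ be a resulting subpath that contains a stalled edge. Together with the subpath of $A_j$ between its ends, $W$ forms a cycle $C$ with $w(C)\le15L\delta$. For a stalled edge $e$ of $E_j$ on $W$, let $u_e$ be its first end along $W$. Since $W$ joins $u_e$ to $A_j$, we have $\sigma_e\le w(W)$. Lemma 5 now gives two facts about such edges $e$ and $f$.

- Every vertex $v$ of $H_e$ on $C$ lies on $W$ and satisfies $d_Z(u_e,v)\le2\eta w(W)$.
- If $H_e$ and $H_f$ intersect, then $d(u_e,u_f)\le\eta(\sigma_e+\sigma_f)\le\eta\delta$, and so $d_Z(u_e,u_f)\le4\eta w(W)$.

As $Z$ is a tree, these $d_Z$-distances are distances along $W$.

Suppose that five of the vertices $u_e$ are pairwise more than $4\eta w(W)$ apart along $W$. Let $k$ be the least of the five ranks $\rho_t(e)$. By the two facts, $C$ and the five graphs $H_e$ satisfy the hypotheses of Lemma 4. Their union is $(k+1)$-rich, contains the five edges, and has diameter at most $15L\delta+2\eta\delta\le16L\delta$. All five ranks are then at least $k+1$, a contradiction.

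Consequently, there are at most four vertices of $W$ such that every $u_e$ is within $4\eta w(W)$ of one of them along $W$. Each stalled edge $e$ on $W$ has $w(e)\le\delta_0\le\eta\sigma_e\le\eta w(W)$. The stalled edges of $E_j$ on $W$ therefore weigh at most $4\cdot9\eta w(W)$. Summing over $W$ gives the bound $36\eta w(Q_j)\le504\eta L\delta$.

A deep edge $e\in E_j$ that is not stalled has $c_t(e)\le c_{t-1}(e)-w(e)$. Since $Z$ contains $X_t$, we obtain from (4)

$$\Phi_{t-1}-\Phi_t\ge c_{t-1}(Z)-c_t(Z)\ge n^{\mathrm S}(1-\eta-504\eta L)\delta-\frac{\delta(n_t+m_t)}{2000}.$$

The lemma follows from $505\eta L<1/2$. □

**Charging Long Indices.** Here we keep the prices $c_{t-1}$ and change the tree instead.

**Lemma 7.** $\Phi_{t-1}-\Phi_t\ge\delta\left(n^{\mathrm L}/13-4Lm_t\right)$.

*Proof.* Let $Z_0$ be the smallest subtree of $Z$ containing $X_t$, which is empty if $X_t$ is empty. Let $F:=E_Z\setminus E_{Z_0}$.

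*Step 1: requests far from $Z_0$.* Call a long $j$ *remote* if no vertex of $Z_0$ is within $d_Z$-distance $\delta$ of $r_j$. Let $N_1$ be the number of remote indices. For a remote $j$, the minimal initial subpath of $Q_j$ of weight more than $\delta$ has all its edges in $F$. It stays within distance $\delta+\delta_0<2\delta$ of $r_j$. By Lemma 3(a), these subpaths are disjoint, and so

$$w(F)\ge N_1\delta.\tag{5}$$

*Step 2: selecting the other requests.* For each long $j$ that is not remote, choose $v_j\in V_{Z_0}$ with $d_Z(r_j,v_j)\le\delta$. These vertices are pairwise at distance at least $2\delta$. Assign each $v_j$ to one key path of $Z_0$, with respect to $X_t$, that contains it. Along each key path, divide the assigned vertices into consecutive groups of $12L+1$, leaving at most $12L$ over. Let $M$ be the set of indices of the middle vertices of the groups. There are at most $4m_t$ key paths, so

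$$|M|\ge\frac{n^{\mathrm L}-N_1}{13L}-4m_t.\tag{6}$$

For $j\in M$, the two extreme vertices of its group are at distance at least $12L\delta$ from $v_j$ along the key path. The *arms* of $j$ are the minimal subpaths of weight at least $12L\delta$ that leave $v_j$ in the two directions. Each has weight at most $(12L+1)\delta$. Let $I_j$ be their union. It lies between the extreme vertices of the group. Hence the paths $I_j$ are disjoint, and their interior vertices have degree 2 in $Z_0$ and are not in $X_t$.

Call $j\in M$ *bridged* if some vertex $z_j$ of $Z_0$ outside $I_j$ satisfies $d(v_j,z_j)\le5L\delta$. Let $N_2$ and $N_3$ be the numbers of unbridged and bridged indices in $M$, respectively.

*Step 3: unbridged indices.* Let $j\in M$ be unbridged. We claim that no $z\in V_{Z_0}$ has $d_Z(y_j,z)\le L\delta$. Indeed, such a vertex has $d(v_j,z)\le\delta+w(A_j)+L\delta\le(2L+1)\delta$, and therefore lies on $I_j$. But then

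$$w(Q_j)\le\delta+(12L+1)\delta+L\delta\le14L\delta,$$

although $j$ is long.

By the claim, the minimal final subpath of $Q_j$ of weight more than $L\delta$ has all its edges in $F$. Its vertices are within distance $(L+1)\delta$ of $y_j$, and so within $(2L+2)\delta$ of $v_j$. If the subpaths of two unbridged indices $j$ and $h$ met, then $d(v_j,v_h)\le(4L+4)\delta\le5L\delta$, and $j$ would be bridged by $v_h$. Hence $w(F)\ge N_2L\delta$. With (2) and (5), this gives

$$c_{t-1}(Z_0)\le\Phi_{t-1}-2Kw(F)\le\Phi_{t-1}-(N_1+LN_2)\delta.\tag{7}$$

*Step 4: bridged indices.* Form a graph on the bridged indices by joining $j$ to $h$ whenever $z_j\in V_{I_h}$. Each $j$ gives rise to at most one edge, so no subgraph has more edges than vertices, and the graph is 3-colorable. Let $M'$ be an independent set with $|M'|\ge N_3/3$. Then $z_j\notin V_{I_h}$ for all $j,h\in M'$.

Starting from $Z_0$, we process the indices $j\in M'$ one by one. The earlier steps have neither touched $I_j$ nor removed $z_j$. Thus the path from $v_j$ to $z_j$ in the current tree begins with a whole arm of $j$. We delete the edges and interior vertices of this arm and add an auxiliary edge $v_jz_j$. The result is again a tree containing $X_t$.

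At the end, we replace each auxiliary edge by a shortest path, obtaining a connected subgraph that contains $X_t$. By (2), each step has saved at least

$$2K\cdot12L\delta-4K\cdot5L\delta\ge3L\delta$$

in $c_{t-1}$-price. Since $c_t\le c_{t-1}$, inequality (7) yields

$$\Phi_{t-1}-\Phi_t\ge(N_1+LN_2+LN_3)\delta=(N_1+L|M|)\delta.$$

The lemma follows from (6). □

**Comparison to the Optimum.** We multiply the inequality of Lemma 6 by 2 and that of Lemma 7 by 13, and add them. This gives

$$15(\Phi_{t-1}-\Phi_t)\ge\delta_t(0.999\,n_t-53Lm_t).$$

The same inequality holds when $n_t=0$, because $\Phi_t\le\Phi_{t-1}$. Put $S:=\sum_{t\ge1}n_t\delta_t$. Then

$$\sum_{t\ge1}m_t\delta_t=\sum_{s\ge1}n_s\sum_{1\le t<s}\delta_t\le\frac{S}{\Lambda-1},$$

and $53L/(\Lambda-1)<0.001$. Summing over $t$, we obtain $15\Phi_0\ge0.998\,S$. By (3), it follows that $S\le16\Phi_0\le64K\cdot\mathrm{opt}$. Substituting this into (1) proves our main theorem, in which $G$ is again the original graph.

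**Theorem 2.** *Let $G$ be a connected graph with at least one edge, and let $\alpha\ge1$. For all non-negative edge-weights and all request sequences, every $\alpha$-greedy algorithm constructs a tree $T$ with*

$$w(T)\le1024\,\alpha\,\bigl(26+\lceil4\log_2\alpha\rceil\bigr)\,(\kappa(G)+2)\cdot\mathrm{opt}.$$

*In particular, by Theorem 1, every greedy algorithm has competitive ratio $\Theta(1+\kappa(G))$ on $G$.*

## 5 Consequences for Classes of Graphs

In this section, we evaluate our bounds on classes of graphs. The ratio on a class is the supremum of the ratios on its connected members. All upper bounds below also hold for $\alpha$-greedy algorithms with fixed $\alpha$.

**Minor-Closed Classes.** We use the fact that every outerplanar graph with $h\ge2$ vertices is a minor of $G_{h-1}$ [8, statement 2.4].

**Theorem 3.** *Let $\mathcal C$ be a minor-closed class. If $\mathcal C$ omits an outerplanar graph with $h\ge2$ vertices, then every greedy algorithm is $O(h)$-competitive on $\mathcal C$. If $\mathcal C$ contains all outerplanar graphs, then every greedy algorithm has ratio $\Theta(\log n)$ on the members of $\mathcal C$ with at most $n$ vertices.*

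*Proof.* In the first case, $\kappa(G)\le h-2$ for every $G\in\mathcal C$ with an edge. In the second case, $\mathcal C$ contains every $G_k$. The largest value of $\kappa$ on its members with at most $n$ vertices is then $\lfloor\log_2(n-1)\rfloor$. Now apply Theorems 1 and 2. □

The linear dependence on $h$ cannot be improved in general. To see this, exclude the fan, which consists of a path on $h-1$ vertices and a vertex adjacent to all of them. A model of the fan yields two disjoint connected vertex sets joined by at least $h-1$ edges.

Place the vertices of $G_k$ at $0,1,\ldots,2^k$, so that its edges correspond to the dyadic intervals and are drawn as non-crossing arcs above the line. Two disjoint connected sets cannot alternate in the pattern $abab$. One of them therefore lies in an interval that avoids the other, and at most $2(k+1)$ edges leave an interval. Thus $G_k$ excludes the fan whenever $2k+4\le h$, and Theorem 1 gives a ratio of $\Omega(h)$.

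**Graph Parameters.** By Theorem 2, any minor-monotone parameter that is unbounded on the graphs $G_k$ bounds the greedy ratio. For the following three parameters, no deterministic algorithm is asymptotically better.

**Theorem 4.** *Every greedy algorithm has competitive ratio*

*(a) $\Theta(p)$ on the graphs of pathwidth at most $p$, for $p\ge1$;*

*(b) $\Theta(\log\gamma)$ on the graphs with no cycle of more than $\gamma$ edges, for $\gamma\ge3$;*

*(c) $\Theta(\log\nu)$ on the graphs with at most $\nu$ disjoint cycles, for $\nu\ge2$.*

*In each case, the lower bound holds for every deterministic online algorithm.*

*Proof.* None of the three parameters increases under taking minors. Let $k\ge2$. The graph $G_k$ contains the complete binary tree of height $k-1$, whose pathwidth is $\lceil(k-1)/2\rceil$ (see [8]). It has a Hamiltonian cycle of $2^k+1$ edges. It also has $2^{k-2}$ disjoint triangles, obtained by taking every second triangle that contains a vertex of level $k$. Hence $\kappa$ is $O(p)$, $O(\log\gamma)$ and $O(\log\nu)$ on the three classes, and Theorem 2 gives the upper bounds.

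For the lower bounds, consider the $k$th diamond graph. It is obtained from one edge by $k$ rounds of replacing every edge with two parallel paths of two edges. Every deterministic online algorithm has ratio $\Omega(k)$ on it [9]. Its pathwidth is $O(k)$ [10, Sect. 1.2]. Since it has $4^k$ edges, the other two parameters are at most $4^k$. □

## References

1. Bamas, É., Drygala, M., Maggiori, A.: An improved analysis of greedy for online Steiner forest. In: Proceedings of SODA (2022). arXiv:2111.10086
2. Bartal, Y., Fiat, A., Rabani, Y.: Competitive algorithms for distributed data management. J. Comput. Syst. Sci. **51**(3), 341–358 (1995)
3. Borradaile, G., Le, H., Wulff-Nilsen, C.: Minor-free graphs have light spanners. In: Proceedings of FOCS (2017). arXiv:1711.00821
4. Chang, H.-C., Conroy, J., Eliot, W., Le, H., Vinayak: Peeling half the onion: embedding $k$-outerplanar graphs into $\ell_1$ and trees with a polynomial distortion (in $k$). arXiv:2610.10888 (2026)
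5. Chudnovsky, M., Codsi, J., Divoux, A., Seymour, P., Yepremyan, L.: Rough structure. I. Exclusion among series-parallel graphs. arXiv:2611.29161 (2026)
6. Gholami, I., Hajiaghayi, I., Hajiaghayi, M., Jabbarzade, P.: The tight competitive ratio of greedy for online Steiner forest. arXiv:2610.40569 (2026)
7. Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica **24**(2), 233–269 (2004)
8. Huynh, T., Joret, G., Micek, P., Wood, D.R.: Seymour's conjecture on 2-connected graphs of large pathwidth. Combinatorica **40** (2020). arXiv:1801.01833
9. Imase, M., Waxman, B.M.: Dynamic Steiner tree problem. SIAM J. Discret. Math. **4**(3), 369–384 (1991)
10. Lee, J.R., Sidiropoulos, A.: Pathwidth, trees, and random embeddings. Combinatorica **33** (2013). arXiv:0910.1409
11. Matsubayashi, A.: Non-greedy online Steiner trees on outerplanar graphs. In: Jansen, K., Mastrolilli, M. (eds.) WAOA 2016. LNCS, vol. 10138, pp. 129–141. Springer (2017)
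12. Westbrook, J., Yan, D.C.K.: The performance of greedy algorithms for the on-line Steiner tree and related problems. Math. Syst. Theory **28**, 451–468 (1995)
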